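# How Close Can One Get to the Clean Sample? Sharp Limits under Uniform Classification Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper that introduced NSVM calls an algorithm noise tolerant if, on every linearly separable distribution, it eventually recovers all the clean training labels from randomly flipped ones. We prove that no algorithm has this property, and we determine how close one can get.

Fix a noise rate $\eta\in(0,1/2)$ and a class of finite VC dimension, let the sample size $n$ grow, and take the worst case over realizable distributions. A list of $\Theta(M_n)$ classifiers is necessary and sufficient to contain, with any fixed probability in $(0,1)$, one that is consistent with the clean sample. Here $M_n$ is a local version of the growth function. For a single classifier, with $\eta$ known and computation unrestricted, the minimax expected number of wrong labels is $(\ln M_n+o(\ln n))/J$, where $J=(1-2\eta)\ln\frac{1-\eta}{\eta}$. The minimax generalization error is this quantity divided by $n$. We show that $M_n=\Theta(n^{\lfloor d/2\rfloor})$ for hyperplanes in $\mathbb R^d$, and that $M_n=\Theta(n^{\lfloor R^2W^2/4\rfloor})$ for margin $1/W$ in an infinite-dimensional ball of radius $R$.

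## 1 Introduction

Uniform classification noise (Angluin & Laird, 1988) flips each training label independently with probability $\eta$. The source of this work, cited as [S], shows that such noise can defeat the soft-margin SVM. It proposes a corrected version, NSVM, based on an unbiased estimate of the hinge loss. Its criterion of success is unusual: the learned classifier must be *consistent with the clean sample*. Its guarantee for NSVM, however, concerns the clean objective and its minimizer, with a sample size that does not depend on the distribution.

We ask how far this guarantee can be pushed towards the criterion, by any algorithm. The criterion itself is out of reach. On the line, the best limiting probability of consistency that can be guaranteed is exactly $(1-2\eta)^2/(1-\eta)$. In the plane it is zero.

We therefore study two relaxations: returning several classifiers, and getting a few labels wrong. For fixed $\eta$ and any fixed VC class, one combinatorial quantity governs the worst-case cost of both. For hyperplanes, the optimal list has size $\Theta(n^k)$. With $\eta$ known, the optimal expected number of wrong labels is $(k+o(1))\ln n/J$. The exponent $k$ is as follows.

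| Class | $k$ |
|---|---|
| $\mathcal H_d$: hyperplanes in $\mathbb R^d$ | $\lfloor d/2\rfloor$ |
| $\mathcal H_{R,W}$: margin $1/W$, radius $R$, infinite dimension | $\lfloor R^2W^2/4\rfloor$ |
| $\mathcal H^0_{R,W}$: the same with zero bias and $RW\ge1$ | $\lfloor (RW-1)^2/4\rfloor$ |

When $k\geq1$, this also gives the exact leading constant of the minimax generalization error. To our knowledge, that error was known only up to constant factors.

Section 2 fixes the notation. Section 3 states the results and proves the lower bounds. Section 4 gives matching algorithms, computes the exponents and returns to NSVM. Section 5 discusses earlier work. The Appendix treats distributions that do not vary with $n$.

## 2 Notation

Throughout, $\eta\in(0,1/2)$ is fixed, and
$$\kappa=\frac{1-\eta}{\eta},\qquad J=(1-2\eta)\ln\kappa,\qquad \beta=2\sqrt{\eta(1-\eta)}<1 .$$
We write $H$ for entropy and $H_2$ for the binary entropy function, both in nats. The function
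$$\varphi(q)=H_2\big(\eta+(1-2\eta)q\big)-H_2(\eta)$$
is increasing and concave on $[0,1/2]$, with $\varphi(0)=0$ and $\varphi'(0)=J$.

A class $\mathcal H$ consists of $\pm1$-valued classifiers on a space $\mathcal X$, which may be undefined at some points.

- $\mathcal H_d$ consists of the functions $\operatorname{sign}(w\cdot x+b)$ on $\mathbb R^d$, undefined on the hyperplane.
- For $\mathcal H_{R,W}$, the space is the ball of radius $R$ in an infinite-dimensional separable Hilbert space. We require $\|w\|\le W$, and the classifier is undefined where $|w\cdot x+b|<1$.
- $\mathcal H^0_{R,W}$ also requires $b=0$.

A distribution $D$ is *realizable* if some $h\in\mathcal H$ satisfies $h(x)=y$ almost surely. For $\mathbf x\in\mathcal X^n$, let $\mathcal H(\mathbf x)\subseteq\{\pm1\}^n$ be the set of labelings given by classifiers defined at all $n$ points. We assume that it depends measurably on $\mathbf x$. The VC dimension $v$ is the largest $n$ for which some $\mathcal H(\mathbf x)$ is the whole cube, and we assume $1\le v<\infty$. The three classes of the table meet these assumptions. Sauer's lemma gives $|\mathcal H(\mathbf x)|\le(n+1)^v$.

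The *local growth function* is
$$M_n(r)=\max_{m\le n}\ \max_{\mathbf x\in\mathcal X^m}\ \max_{z\in\{\pm1\}^m}\#\{y\in\mathcal H(\mathbf x):\operatorname{dist}(y,z)\le r\},\qquad M_n=M_n(v),$$
where dist is the Hamming distance. We often identify a labeling with the set of indices at which it differs from $z$.

The clean sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $D$. An algorithm, possibly randomized, sees the points and the noisy labels $\tilde y_i$. It returns one or several vectors in $\{\pm1\}^n$. This covers arbitrary classifiers, and an algorithm may know $\eta$. We study three minimax quantities, the worst case being over realizable $D$:

- $L_n(\delta)$ is the least list size with which the clean labeling can be listed with probability at least $1-\delta$.
- $E_n$ is the least expected number of wrong labels in a single output vector.
- $G_n$ is the least probability of misclassifying a fresh clean example.

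Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

## 3 Failure of Every Algorithm on Noisy Data

**Definition 1** ([S], Definition 2). An algorithm is *tolerant* on $D$ if the probability that it returns the clean labeling tends to 1. It is *noise tolerant* if this holds for every linearly separable $D$ and every noise rate below $1/2$.

We take the probability over both the sample and the noise. Asking for the guarantee on every sample would only make the requirement stronger.

**Theorem 1.** *For every class with $1\le v<\infty$ and every $\delta\in(0,1)$,*
$$L_n(\delta)=\Theta(M_n),\qquad E_n=\frac{\ln M_n}{J}+o(\ln n),\qquad nG_n=\frac{\ln M_n}{J}+o(\ln n).$$
*The constants and the bounds on the remainders depend only on $v$, $\eta$ and $\delta$.*

**Theorem 2.** *For the three classes of the table, $M_n=\Theta(n^k)$ with the stated value of $k$.*

In Theorem 1 the hard distribution may change with $n$. Without a margin, it can be kept fixed.

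**Theorem 3.** *Consider $\mathcal H_d$, and let $k=\lfloor d/2\rfloor$. Below, $D$ ranges over realizable distributions with bounded support and does not depend on $n$.*

*(a) If $d\ge2$, every algorithm with lists of size $o(n^k)$ has a $D$ on which $\liminf_n\mathbb P(\text{the clean labeling is listed})=0$.*

*(b) If $d\ge2$, every single-output algorithm has a $D$ on which $\limsup_n \mathbb E[\text{number of wrong labels}]/\ln n\ge k/J$.*

*(c) If $d=1$, then over single-output algorithms*
$$\sup_{\text{algorithm}}\ \inf_D\ \liminf_n\ \mathbb P(\text{the output is the clean labeling})=\frac{(1-2\eta)^2}{1-\eta}.$$

*In particular, there is no noise tolerant algorithm in any dimension $d\geq 1$.*

Theorem 3 is proved in the Appendix, by nesting the constructions of this section.

### 3.1 Properties of the Local Growth Function

For a set family $\mathcal F$, let $\mathcal F_{|Z}=\{A\cap Z:A\in\mathcal F\}$ be its trace on $Z$. The shifting lemma (Alon, 1983; Frankl, 1983) states that every family on a finite set has a companion $\mathcal F^*$, closed under taking subsets, with $|\mathcal F^*|=|\mathcal F|$ and $|\mathcal F^*_{|Z}|\le|\mathcal F_{|Z}|$ for all $Z$. If $\mathcal F$ has VC dimension at most $v$, the members of $\mathcal F^*$ have size at most $v$. Counting those contained in $Z$ gives, for every random set $Z$,
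$$\mathbb E|\mathcal F_{|Z}|\ge|\mathcal F|\min_{|B|\le v}\mathbb P(B\subseteq Z).\tag{1}$$

**Lemma 1.** *(a) For $r\ge1$, $M_n(r)\le2(2r^{v+1})^vM_n$. (b) For $v\le m\le n$, $M_m\ge\left(\frac{m-v+1}{n}\right)^vM_n$.*

*Proof.* (a) Let $\mathcal F$ attain $M_n(r)$, and keep each index independently with probability $p=1/(2r^{v+1})$. By (1), the expected number of traces is at least $p^v|\mathcal F|$. The expected number of members whose trace has more than $v$ elements is at most $(rp)^{v+1}|\mathcal F|=p^v|\mathcal F|/2$. There are never more than $M_n$ traces of size at most $v$, so $M_n\ge p^v|\mathcal F|/2$.

(b) If $M_n$ is attained on more than $m$ points, apply (1) to a uniformly random $m$-subset of them. Otherwise $M_m=M_n$. ∎

### 3.2 Lower Bounds

**Definition 2.** A *configuration* consists of distinct points $u_1,\dots,u_N$, reference labels $z_j$, a family $\mathcal F$ of subsets of $[N]$ of size at most $v$, and a finitely supported distribution $Q$ on other labeled points. For each $A\in\mathcal F$, some $h\in\mathcal H$ must be correct on $Q$, give $u_j$ the label $-z_j$ for $j\in A$, and give it the label $z_j$ otherwise.

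Given masses $\mu_j$, the distribution $D_A$ puts mass $\mu_j$ on $u_j$ with this label and spreads the remaining mass according to $Q$.

Let $P_A$ be the law of the noisy sample under $D_A$. We also use $P_\emptyset$, whether or not $\emptyset\in\mathcal F$.

**Lemma 2.** *Let $\varepsilon\le1/4$ and $\lambda=\ln(v/\varepsilon)$. Take a configuration with $N\le n/\lambda$ and all masses equal to $\lambda/n$. Every algorithm with lists of size $L$ has an $A\in\mathcal F$ for which it lists the clean labeling with probability at most*
$$2\varepsilon+\kappa^{v\lambda/\varepsilon}L/|\mathcal F| .$$

*Proof.* Draw $A$ uniformly from $\mathcal F$. Let $Z$ be the set of indices $j$ such that $u_j$ occurs in the sample. It is independent of $A$. For each value of $Z$, fix one representative in $\mathcal F$ of each trace. By (1), $A$ is the representative of its own trace with probability at least $1-ve^{-\lambda}=1-\varepsilon$.

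Convert the output into a list $\mathcal L$ of at most $L$ representatives. The probability of success is at most $\varepsilon+\mathbb P(A\in\mathcal L)$.

By Markov's inequality, except with probability $\varepsilon$, at most $v\lambda/\varepsilon$ examples fall on points of $A$. On that event $dP_A/dP_\emptyset\le\kappa^{v\lambda/\varepsilon}$. Therefore
$$\mathbb P(A\in\mathcal L)\le\varepsilon+\frac{\kappa^{v\lambda/\varepsilon}}{|\mathcal F|}\sum_{A\in\mathcal F}P_\emptyset(A\in\mathcal L),$$
and the sum is at most $L$. ∎

For the number of errors, we make the points as heavy as possible while keeping the average of the laws $P_A$ close to $P_\emptyset$.

**Lemma 3.** *For every configuration with $N\le n/\ln^2n$, there are masses of total $O(1/\ln n)$ with the following property. Every single-output algorithm has an $A\in\mathcal F$ on which it makes at least $\ln|\mathcal F|/J-o(\ln n)$ errors in expectation. The remainders are uniform over configurations.*

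*Proof.* Note that $\ln|\mathcal F|=O(\ln n)$. We may assume $|\mathcal F|>v+1$.

*Step 1: a regular subfamily.* Keep the sets of the most frequent size $r\geq1$, and split $[N]$ into $r$ parts at random. For some split, a subfamily $\mathcal F_1$ of size $\Omega(|\mathcal F|)$ consists of sets $A=(A_1,\dots,A_r)$ with one element in each part.

For $T\subseteq[r]$, let $p_T(A)$ be the fraction of $\mathcal F_1$ that agrees with $A$ on the parts in $T$. By pigeonhole, there is a subfamily $\mathcal F_2$ on which each $\lfloor-\ln p_T(A)\rfloor$ takes a constant value $l_T$, and
$$|\mathcal F_2|\ge|\mathcal F_1|/K,\qquad K=(1+\ln|\mathcal F_1|)^{2^r}.$$
Let $A$ have the uniform law $\pi$ on $\mathcal F_2$, and set $a_i=H(A_i\mid A_1,\dots,A_{i-1})$. Then
$$\sum_ia_i=\ln|\mathcal F_2|=\ln|\mathcal F|-O(\ln\ln n).$$
The tuple $A_T$ takes at most $e^{l_T+1}$ values, so $\sum_{i\in T}a_i\le H(A_T)\le l_T+1$. Hence, for all $A\in\mathcal F_2$ and all $T$,
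$$\pi\{A':A'_T=A_T\}\le Ke^{-l_T}\le eK\exp\Big(-\sum_{i\in T}a_i\Big).\tag{2}$$

*Step 2: the masses.* Fix $\varepsilon\in(0,1)$ and let $n'=\lceil(1+\varepsilon)n\rceil$. Give each point of part $i$ the mass $a_i/(Jn')$. The total mass is $O(1/\ln n)$, and each $A\in\mathcal F_2$ has mass $\mu=\ln|\mathcal F_2|/(Jn')$.

Consider $n'$ examples. Let $\Lambda_j$ be the likelihood ratio of the label $-z_j$ against $z_j$, computed from the examples at $u_j$. Given $A$ and the sample points, the $\Lambda_j$ are independent, and those with $j\notin A$ have mean 1. Under $P_A$, the variable $\ln\Lambda_{A_i}$ has mean $a_i$ and variance at most $a_i\ln^2\kappa/J$.

Let $\bar P=\sum_A\pi(A)P_A$. Apply Jensen's inequality to the $\Lambda_j$ with $j\notin A$, and then use (2):
$$\begin{aligned}
\mathrm{KL}(\bar P\|P_\emptyset)&=\mathbb E\ln\sum_{A'}\pi(A')\prod_{j\in A'}\Lambda_j\\
&\le\mathbb E\ln\sum_{T\subseteq[r]}\pi\{A':A'_T=A_T\}\prod_{i\in T}\Lambda_{A_i}\\
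&\le\ln(2^reK)+\sum_i\mathbb E|\ln\Lambda_{A_i}-a_i|=O(\sqrt{\ln n}).
\end{aligned}$$

*Step 3: prediction.* Let $I_m$ be the mutual information between $A$ and $m$ noisy examples. It equals $mJ\mu$ minus the divergence $\mathrm{KL}(\bar P\|P_\emptyset)$ at sample size $m$. Thus
$$I_{n'}-I_n\ge(n'-n)J\mu-O(\sqrt{\ln n}).$$
Also $I_{m+1}-I_m=\mathbb E\varphi(q_m)\le J\,\mathbb Eq_m$, where $q_m$ is the posterior probability, after $m$ examples, of the less likely clean label of the next point. The Bayes error $\mathbb Eq_m$ is nonincreasing in $m$. It follows that
$$n\,\mathbb Eq_n\ge n\mu-O(\sqrt{\ln n}/\varepsilon).\tag{3}$$

*Step 4: back to the sample.* Suppose that an algorithm makes $\bar e$ errors on average over $A\sim\pi$. We build a classifier from its output. On $Q$, use the known labels. At a point $u_j$ of positive mass that occurs at least $(1-\varepsilon)n\mu_j$ times, use the output label of a random occurrence. At the other points use $z_j$.

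The last rule errs only for $j\in A$. By Chebyshev's inequality, it is applied at $u_j$ with probability at most $1/(\varepsilon^2n\mu_j)$. Therefore
$$n\,\mathbb Eq_n\le\frac{\bar e}{1-\varepsilon}+\frac v{\varepsilon^2}.$$
Combine this with (3), and let $\varepsilon\to0$ slowly. ∎

*Proof of the lower bounds in Theorem 1.* Take a family attaining $M_N$. Its points may be assumed distinct, since removing repetitions does not increase distances. Keep at least half of its labelings so that they agree on the first point, and let $Q$ be concentrated on that labeled point. This is a configuration with $|\mathcal F|\ge M_N/2$.

Use Lemma 2 with $\varepsilon=(1-\delta)/4$ and $N=\lfloor n/\lambda\rfloor$. With Lemma 1(b), it gives $L_n(\delta)=\Omega(M_n)$. In the same way, Lemma 3 with $N=\lfloor n/\ln^2n\rfloor$ gives $E_n\ge\ln M_n/J-o(\ln n)$.

Finally, each label can be predicted from the other $n-1$ examples, so
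$$E_n\le nG_{n-1}.\tag{4}$$
This gives the lower bound on $G_n$. ∎

## 4 Proposed Approach

### 4.1 A Short List

Sort $\mathcal H(\mathbf x)$ by distance to the noisy labels. By Chernoff's bound, a labeling at distance $r$ from the clean one does at least as well as it with probability at most $\beta^r$. By Lemma 1(a), the expected rank of the clean labeling is at most
$$1+\sum_{r\ge1}M_n(r)\beta^r=O(M_n).$$
By Markov's inequality, the first $O(M_n/\delta)$ labelings contain it with probability at least $1-\delta$. This proves $L_n(\delta)=O(M_n)$.

### 4.2 A Single Classifier

Fix $\mathbf x\in\mathcal X^n$. Let $Y$ have an arbitrary prior on $\mathcal H(\mathbf x)$, and let $\tilde Y$ be its noisy version. For $Z\subseteq[n]$, put
$$q_i(Z)=\min_{y=\pm1}\mathbb P(Y_i=y\mid\tilde Y_{Z\setminus\{i\}}).$$

**Lemma 4.** *Uniformly over $\mathbf x$ and the prior, $\sum_i\mathbb Eq_i([n])\le\ln M_n/J+o(\ln n)$.*

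A label with error probability $q$ yields information $\varphi(q)$, which is close to $Jq$ only when $q$ is small. The main step is to show that small values of $q$ account for all but $o(\ln n)$ of the errors.

*Proof.* We have $\mathbb E\varphi(q_i(Z))=H(\tilde Y_i\mid\tilde Y_{Z\setminus\{i\}})-H_2(\eta)$. For $V\subseteq Z$, the chain rule therefore gives
$$\sum_{i\in V}\mathbb E\varphi(q_i(Z))\le H(\tilde Y_V)-|V|H_2(\eta)=I(Y_V;\tilde Y_V)\le H(Y_V).\tag{5}$$
Conditioning on noisy labels in $Z\setminus V$ merely changes the prior. So (5) also holds conditionally on such labels, and $V$ may then depend on them.

Draw independent uniform times $U_i\in[0,1]$, and set
$$Z_t=\{i:U_i\le t\},\qquad q_i(t)=q_i(Z_t),\qquad\rho(t)=\sum_i\mathbb Eq_i(t).$$
The process $q_i(\cdot)$ is independent of $U_i$. It is a nonnegative supermartingale, being a concave function of a posterior probability. In particular $\rho$ is nonincreasing. We must bound $\rho(1)$. Fix $\varepsilon\le1/4$; the $O(\ln\ln n)$ terms below may depend on it.

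*Step 1: localization.* Let $\hat Y\in\mathcal H(\mathbf x)$ be closest to $\tilde Y$ on $Z_\varepsilon$. A labeling at distance $r$ from $Y$ does at least as well as $Y$ there with probability at most $(1-\varepsilon+\varepsilon\beta)^r$. A union bound gives $r_0=O(\ln n/\varepsilon)$ such that $\operatorname{dist}(\hat Y,Y)\le r_0$ except with probability $1/n$. By Lemma 1(a),
$$H(Y\mid U,\tilde Y_{Z_\varepsilon})\le\ln2+\ln M_n(r_0)+\frac{v\ln(n+1)}n\le\ln M_n+O(\ln\ln n).$$
Apply (5) conditionally, with $V=Z_t\setminus Z_\varepsilon$. Each $i$ belongs to $V$ with probability $t-\varepsilon$, independently of $q_i(t)$. For $t\ge1-\varepsilon$ we obtain
$$(1-2\varepsilon)\sum_i\mathbb E\varphi(q_i(t))\le\ln M_n+O(\ln\ln n).\tag{6}$$
Since $\varphi(q)\ge2\varphi(1/2)q$, this implies $\rho(1-\varepsilon)\le c_0\ln n$ for large $n$, with $c_0$ depending only on $v$ and $\eta$.

*Step 2: few labels are very uncertain at any one time.* Let $K=\lceil\varepsilon^{-2}\rceil$. For $1\le a\le K$, set
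$$t_a=1-\varepsilon+a\varepsilon/K,\qquad V_a=\{i:q_i(t_a)>\varepsilon\}.$$
The maximal inequality for nonnegative supermartingales gives
$$\mathbb E\Big|\bigcup_aV_a\Big|\le c_0\varepsilon^{-1}\ln n.\tag{7}$$
For $a<b$, the set $V=\{i\in V_a:t_a<U_i\le t_b\}$ is determined by $U$ and $\tilde Y_{Z_{t_a}}$. By Sauer's lemma, $Y_V$ takes at most $(|V|+1)^v$ values. So (5), Jensen's inequality and (7) yield
$$\varphi(\varepsilon)(t_b-t_a)\,\mathbb E|V_a\cap V_b|\le\mathbb E\sum_{i\in V}\varphi(q_i(t_b))\le v\ln(1+\mathbb E|V_a|)=O(\ln\ln n).$$
Now $\sum_a|V_a|\le|\bigcup_aV_a|+\sum_{a<b}|V_a\cap V_b|$. Hence some $a$ satisfies
$$\mathbb E|V_a|\le c_0\varepsilon\ln n+O(\ln\ln n).$$

*Step 3: conclusion.* By concavity, $q\le\varepsilon\varphi(q)/\varphi(\varepsilon)$ for $q\le\varepsilon$. With (6), this gives
$$\rho(1)\le\rho(t_a)\le\frac{\varepsilon}{\varphi(\varepsilon)}\cdot\frac{\ln M_n}{1-2\varepsilon}+c_0\varepsilon\ln n+O(\ln\ln n).$$
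Since $\varphi(\varepsilon)/\varepsilon\to J$ as $\varepsilon\to0$, and $\ln M_n=O(\ln n)$, the lemma follows. ∎

*End of the proof of Theorem 1.* For each $\mathbf x$, consider the following finite game. One player picks $y\in\mathcal H(\mathbf x)$. The other picks a rule that predicts each $y_i$ from the other noisy labels, and pays the expected number of errors. Lemma 4 bounds the cost of the best response to every prior. By the minimax theorem, one randomized rule meets the same bound for every $y$.

Given $n-1$ examples and a test point, permute the $n$ points at random and use this rule to predict the test label. By exchangeability,
$$nG_{n-1}\le\ln M_n/J+o(\ln n).$$
Inequality (4) and the bound $M_{n+1}=O(M_n)$ from Lemma 1(b) complete the proof. ∎

### 4.3 Analysis of Hyperplanes

The margin exponents come from a counting lemma. Each factor $n$ in the size of a family uses up about 4 units of the variance of its weight vectors.

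**Lemma 5.** *Given integers $k\ge0$, $v\ge1$ and reals $B\ge1$, $\theta<4(k+1)$, there are $\varepsilon,K>0$ with the following property. Let $\mathcal F$ be a family of subsets of $[n]$ of size at most $v$. Let $g_A(i)=w_A\cdot x_i+b_{A,i}$, where*
$$\|x_i\|\le1,\qquad\|w_A\|^2\le\theta,\qquad|b_{A,i}-b_{A',i}|\le\varepsilon$$
*for all $i$ and all $A,A'\in\mathcal F$. Suppose that $g_A(i)\in[-B,-1]$ for $i\in A$, and that $g_A(i)\ge1$ for $i\notin A$. Then $|\mathcal F|\le Kn^k$.*

*Proof.* For $\mathcal G\subseteq\mathcal F$, let $w_{\mathcal G}$ be the average of $w_A$ over $\mathcal G$. Let $\operatorname{Var}\mathcal G\le\theta$ be the average of $\|w_A-w_{\mathcal G}\|^2$.

Suppose that $|\mathcal G|\ge K_0:=2^{v/\varepsilon}/\varepsilon$. Call an index *light* if it belongs to at most a fraction $\varepsilon$ of the members of $\mathcal G$. At most $v/\varepsilon$ indices are not light. So at most $2^{v/\varepsilon}\le\varepsilon|\mathcal G|$ members contain no light index.

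Assign every other member to a light index that it contains. This defines disjoint parts $\mathcal G_i$. Call a part *large* if it has at least $\varepsilon|\mathcal G|/n$ members. The large parts cover at least a fraction $1-2\varepsilon$ of $\mathcal G$.

For a light $i$, the average of $g_A(i)$ is at least $1-(B+1)\varepsilon$ over $\mathcal G$, and at most $-1$ over $\mathcal G_i$. Hence
$$\|w_{\mathcal G_i}-w_{\mathcal G}\|\ge2-(B+2)\varepsilon.$$
The decomposition of variance gives
$$\operatorname{Var}\mathcal G\ge\sum_{\mathcal G_i\text{ large}}\frac{|\mathcal G_i|}{|\mathcal G|}\Big(\operatorname{Var}\mathcal G_i+\|w_{\mathcal G_i}-w_{\mathcal G}\|^2\Big).$$
So some large part satisfies $\operatorname{Var}\mathcal G_i\le\operatorname{Var}\mathcal G-4+c\varepsilon$, with $c$ depending only on $B$ and $\theta$.

If $|\mathcal F|\ge K_0(n/\varepsilon)^k$, this step can be taken $k+1$ times. The resulting nonempty family has variance at most $\theta-(k+1)(4-c\varepsilon)$. For small $\varepsilon$ this is negative, a contradiction. ∎

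*Proof of Theorem 2.* For the margin classes, rescale so that $R=1$. In the upper bounds, $\mathcal F$ attains $M_n$ around a labeling $z$, and $(w_A,b_A)$ realizes $A$. Let $e_0,e_1,\dots$ be orthonormal.

*The class $\mathcal H_{1,W}$.* Clipping the bias, we may assume $|b_A|\le W+1$. A constant fraction of $\mathcal F$ has its biases in one interval of length $\varepsilon$. Apply Lemma 5 to this subfamily, with the vectors $z_ix_i$, the offsets $z_ib_A$, $B=2W+1$ and $\theta=W^2$. This gives $M_n=O(n^k)$.

Conversely, take $x_i=e_i$, $w_A=2\sum_{i\in A}e_i$ and $b_A=-1$. Every set of size at most $k$ is realized as a positive class. Thus $k\le v$ and $M_n\ge\binom nk$.

*The class $\mathcal H^0_{1,W}$.* Replace $x_i$ by $z_ix_i$. Choose $\theta$ with $(W-1)^2<\theta<4(k+1)$, take $\varepsilon$ from Lemma 5 with $B=W$, and let $\xi\le\varepsilon$ be small.

All but at most $v/\xi$ indices belong to at most a fraction $\xi$ of the members of $\mathcal F$. These indices satisfy $w_{\mathcal F}\cdot x_i\ge1-(W+1)\xi$. Call the others exceptional. If all indices are exceptional, then $|\mathcal F|$ is bounded. Otherwise $w_{\mathcal F}=au$, with $\|u\|=1$ and $1/2\le a\le W$.

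The numbers $u\cdot w_A$ have mean $a$ and are at most $W$. So a fraction at least $\xi/W$ of them are at least $a-\xi$. Among these members, keep a constant fraction for which $u\cdot w_A$ lies in one interval of length $\xi$ and the trace on the exceptional indices is the same. Delete the exceptional indices, and set $b_{A,i}=(u\cdot w_A)(u\cdot x_i)$. The components orthogonal to $u$ satisfy
$$\max_i\|x_i^\perp\|^2\,\max_A\|w_A^\perp\|^2\le(1-a^{-2})(W^2-a^2)+O(\xi)\le(W-1)^2+O(\xi)\le\theta .$$
After rescaling these components, Lemma 5 gives $M_n=O(n^k)$.

For the converse we may assume $k\ge1$. Take
$$x_i=W^{-1/2}e_0+(1-1/W)^{1/2}e_i,\qquad w_A=-W^{1/2}e_0+2(1-1/W)^{-1/2}\sum_{i\in A}e_i .$$
Then $w_A\cdot x_i$ equals $1$ on $A$ and $-1$ elsewhere. For $|A|\le k$ we have $\|w_A\|^2\le W+4kW/(W-1)\le W^2$. Hence $M_n\ge\binom nk$ as before.

*The class $\mathcal H_d$.* Clarkson & Shor (1989) proved that, for fixed $d$ and $r$, halfspaces cut off $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $r$ from $n$ points in general position in $\mathbb R^d$. Strict separation survives perturbation, so the bound applies to strictly separated subsets of arbitrary sequences of points.

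Fix one labeling in the Hamming ball, with parameter $\omega_0=(w,b)$. The points $p_i=(x_i,1)/(\omega_0\cdot(x_i,1))$ lie in an affine space of dimension $d$. Another labeling in the ball, with parameter $\omega$, differs from the first exactly on $\{i:\omega\cdot p_i<0\}$. This set has size at most $2v$, so $M_n=O(n^k)$.

Conversely, take the points $(t,t^2,\dots,t^d)$ for $t\in[n]$. For $|A|=k$, the polynomial
$$\psi_A(t)=\tfrac12-\prod_{a\in A}(t-a)^2\tag{8}$$
is an affine function of the point. It is positive on $A$ and negative elsewhere on $[n]$. Hence $M_n\ge\binom nk$. ∎

### 4.4 What Remains True for NSVM

With the hinge loss $\ell(t)=(1-t)_+$, zero-bias NSVM minimizes $\frac12\|w\|^2+C\hat F(w)$, where
$$\hat F(w)=\frac1n\sum_i\frac{(1-\eta)\ell(\tilde y_iw\cdot x_i)-\eta\,\ell(-\tilde y_iw\cdot x_i)}{1-2\eta}.$$
By Lemma 1 of [S], this is an unbiased estimate of $F(w)=\mathbb E\ell(yw\cdot x)$.

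**Proposition 1.** *If $C=C_n\to\infty$ and $C_n=o(\sqrt n)$, then NSVM is tolerant on every distribution realizable by $\mathcal H^0_{R,W}$.*

*Proof.* Let $\Delta_n=\sup_w|\hat F(w)-F(w)|/(1+\|w\|)$. After division by $1+\|w\|$, each hinge term has the form $(a\pm\tilde yw'\cdot x)_+$ with $|a|,\|w'\|\le1$. Symmetrization and contraction therefore give $\mathbb E\Delta_n=O(n^{-1/2})$.

Let $w^*$ be the vector of least norm with $F(w^*)=0$. An NSVM solution $w_n$ satisfies
$$\tfrac12\|w_n\|^2+C_nF(w_n)\le\tfrac12\|w^*\|^2+C_n\Delta_n(2+\|w_n\|+\|w^*\|).$$
Along any sequence on which $C_n\Delta_n\to0$, we get $\limsup\|w_n\|\le\|w^*\|$ and $F(w_n)\to0$. Since $F$ is weakly lower semicontinuous, every weak limit point equals $w^*$, and the convergence holds in norm. Thus $w_n\to w^*$ in probability. When $\|w_n-w^*\|<1/R$, all clean labels are recovered. ∎

This guarantee cannot be made distribution-free. If $RW\ge3$, Theorems 1 and 2 show that the worst-case probability of consistency tends to zero, for every single-output algorithm.

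## 5 Related Work

Proposition 1 of [S] shows that one algorithm, the soft-margin SVM, is not noise tolerant. Long & Servedio (2010) establish failure under the same noise for convex potential boosters. Theorem 3 concerns all algorithms. In the other direction, Cabannes & Vigogna (2023) prove exponential rates for SVMs under distributional assumptions, and our Proposition 1 is a simple result in that spirit.

The closest results to Theorem 1 concern minimax risk under bounded noise. Massart & Nédélec (2006) show that a logarithmic factor is necessary for rich classes, including hyperplanes. Zhivotovskiy & Hanneke (2018) describe the risk through a fixed point of local entropy. For fixed $\eta$, these bounds are tight up to constant factors. Under uniform noise, Theorem 1 identifies the constant whenever $M_n$ grows polynomially. It also shows that Hamming balls of radius $v$ are the only ones that matter. Gentile & Helmbold (1998) gave earlier information-theoretic lower bounds for noisy labels.

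The geometry behind $\lfloor d/2\rfloor$ is classical. The upper bound is due to Clarkson and Shor, and (8) expresses the neighborliness of cyclic polytopes, a property that also underlies the hyperplane example of Massart and Nédélec. We know of no earlier statement of the list-size law or of the two margin exponents.

Several of our tools come from elsewhere:

- List decoding goes back to Elias (1957), and the sampling in Lemma 1 follows Clarkson and Shor.
- Haussler, Kearns & Schapire (1994) relate prediction errors to information gain. The leave-one-out reduction is that of Haussler, Littlestone & Warmuth (1994).
- Deducing failure of estimation from a small divergence to a null model is familiar from all-or-nothing phenomena (Niles-Weed & Zadik, 2020).
- Building one hard distribution from many follows Antos & Lugosi (1998) and Bousquet et al. (2021).
- Theorem 3(c) combines the random walk analysis of a change point (Hinkley & Hinkley, 1970) with the Ramsey reduction to order-invariant algorithms (Moran, Snir & Manber, 1985).

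## 6 Conclusion and Outlook

Consistency with the clean sample cannot be guaranteed on all separable distributions. NSVM achieves it on bounded data with a positive zero-bias margin, but for $RW\ge3$ the required sample size must depend on the distribution. For every fixed VC class, the worst-case cost is a list of $\Theta(M_n)$ classifiers, or $\ln M_n/J+o(\ln n)$ wrong labels.

Two questions remain. The rule of Section 4.2 comes from the minimax theorem, and we do not know whether an efficient algorithm attains its constant. Our results also keep $d$, $RW$ and $\eta$ fixed, and it would be useful to let them vary with $n$.

## Appendix: Proof of Theorem 3

**Nesting.** Fix an algorithm. We construct finitely supported distributions $D_s$ on the open unit ball, increasing sample sizes $n_s$, and open balls $\Omega_s$ of parameters $(w,b)$. We maintain three conditions:

- The closure of $\Omega_s$ lies in $\Omega_{s-1}$.
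- Every member of $\Omega_s$ strictly separates $D_s$.
- Every member of $\Omega_s$ defines a hyperplane that meets the open unit ball.

Start from a single labeled point, with $n_0=1$. At stage $s$, the distribution $D_s$ mixes $Q=D_{s-1}$ with new points of total mass at most $m_s=2^{-s}/n_{s-1}^2$.

The $D_s$ converge in total variation to a distribution $D$, which is realized by any member of $\bigcap_s\Omega_s\ne\emptyset$. The distance from $D_s$ to $D$ is at most $2^{-s}/n_s^2$. At sample size $n_s$, replacing $D_s$ by $D$ therefore changes both the success probability and the expected number of errors by at most $2^{-s}$. It suffices to make $D_s$ hard at size $n_s$.

**Parts (a) and (b).** Choose a member of $\Omega_{s-1}$. Take affine coordinates in which it is the function $-x_d$, with the origin inside the unit ball. For $t\in[N]$, let
$$u_t=(\xi t,\xi t^2,\dots,\xi t^{2k-1},0,\dots,0,\xi^2t^{2k}).$$
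For $|A|=k$, the number $\xi^2\psi_A(t)$ from (8) is the value at $u_t$ of an affine function whose coefficients are within $O(\xi)$ of those of $-x_d$. Given $N$, take $\xi$ small enough. Then all these functions lie in $\Omega_{s-1}$, and the $u_t$ are new points of the unit ball. We obtain a configuration with $Q=D_{s-1}$ and $|\mathcal F|=\binom Nk$.

For (a), apply Lemma 2 with $\varepsilon=1/(4s)$ and $N=\lfloor m_sn/\lambda\rfloor$. The list size is $o(n^k)$, so for a large $n=n_s$ some $A$ gives success probability at most $1/s$.

For (b), apply Lemma 3 with $N=\lfloor n/\ln^2n\rfloor$. For a large $n=n_s$, the new mass is at most $m_s$, and some $A$ forces at least $(k/J-1/s)\ln n_s$ expected errors.

In either case, set $D_s=D_A$, and let $\Omega_s$ be a small ball around the corresponding affine function.

**Part (c): the algorithm.** Sort the sample, breaking ties independently of the noise. Consider all labelings with at most one sign change. If the best constant labeling has at most $n^{2/3}$ more disagreements with $\tilde y$ than the best of these, return it. Otherwise return the best one, preferring the leftmost sign change.

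If only one class has positive mass, Hoeffding's inequality and a union bound show that this succeeds with probability tending to 1.

Otherwise, the constant and wrongly oriented labelings are at distance $\Omega(n)$ from the truth, and are discarded with probability tending to 1. Moving the sign change away from its true position changes the number of disagreements by a simple random walk with up-probability $1-\eta$. The walks on the two sides are independent. The algorithm succeeds when the left walk stays positive and the right walk stays nonnegative. By the gambler's ruin formula, as both lengths grow this probability tends to
$$p_\eta=(1-2\eta)\cdot\frac{1-2\eta}{1-\eta}.$$

**Part (c): the converse.** Use the nesting with a fixed orientation, taking $\Omega_s$ to be an open interval of thresholds. Give the new points of stage $s$ the total mass $m_s$, and fix a large $n=n_s$. The number $T$ of examples that fall on new points is binomial with parameters $n$ and $m_s$.

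For $t\le n$, each $t$-subset of $\Omega_{s-1}$ defines a stochastic matrix. Given that these are the new points in the sample, the matrix maps their noisy labels, in increasing order, to the algorithm's output on them. We average over their positions in the sample, the other examples, and the algorithm's coins.

Color each subset by its matrix, rounded to precision $1/s$. By Ramsey's theorem, there is an infinite set on which, for each $t\le n$, all the matrices agree entrywise to within $1/s$. Choose $N\ge sn^2$ of its points and give them equal masses. Put the threshold in one of the $N+1$ gaps, uniformly at random.

A new point is repeated with probability at most $1/s$. Given no repetition and $T=t$, the number of new sample points to the left of the threshold is uniform on $\{0,\dots,t\}$. Up to $1/s$, the algorithm acts as a decoder that sees only the $t$ ordered noisy labels. Under the uniform prior, the best such decoder is maximum likelihood, with any tie-breaking rule. By the random walk computation above, its success probability tends to $p_\eta$ as $t\to\infty$.

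Since $T\to\infty$ in probability as $n$ grows, for large $n_s$ some gap gives success probability at most $p_\eta+3/s$. Use that gap to define $D_s$, and take for $\Omega_s$ an interval whose closure lies inside it. ∎

## References

[S] The source paper, on NSVM and uniform classification noise. For a closely related published account, see G. Stempfel & L. Ralaivola, Learning SVMs from sloppily labeled data, *ICANN*, 2009.

N. Alon (1983). On the density of sets of vectors. *Discrete Math.*

D. Angluin & P. Laird (1988). Learning from noisy examples. *Machine Learning.*

A. Antos & G. Lugosi (1998). Strong minimax lower bounds for learning. *Machine Learning.*

O. Bousquet, S. Hanneke, S. Moran, R. van Handel & A. Yehudayoff (2021). A theory of universal learning. *STOC.*

V. Cabannes & S. Vigogna (2023). A case of exponential convergence rates for SVM. *AISTATS.*

K. Clarkson & P. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*

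P. Elias (1957). List decoding for noisy channels. MIT technical report.

P. Frankl (1983). On the trace of finite sets. *J. Combin. Theory A.*

C. Gentile & D. Helmbold (1998). Improved lower bounds for learning from noisy examples: an information-theoretic approach. *COLT.*

D. Haussler, M. Kearns & R. Schapire (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning.*

D. Haussler, N. Littlestone & M. Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*

D. Hinkley & E. Hinkley (1970). Inference about the change-point in a sequence of binomial variables. *Biometrika.*

P. Long & R. Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning.*

P. Massart & É. Nédélec (2006). Risk bounds for statistical learning. *Ann. Statist.*

S. Moran, M. Snir & U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM.*

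J. Niles-Weed & I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS.*

N. Zhivotovskiy & S. Hanneke (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoret. Comput. Sci.*
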